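# Linear Independence of Paths in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyshabur, Tomioka, Salakhutdinov and Srebro showed that node-wise rescaling is the only infinitesimal invariance of a ReLU network, provided that the features attached to its paths are linearly independent. They conjectured that this hypothesis can be met, and that it is met more often as networks grow. We prove both statements on arbitrary directed acyclic graphs of sufficient fan-in. At depth $L$, fan-in $2L$ gives an open set of weights with independent path features. Fan-in of order $L^8\log|V|$ makes independence hold at Gaussian initialization, except with exponentially small probability. Conversely, for random weights, fan-in logarithmic in the size and linear in the depth is necessary in general.

## 1 Introduction

An optimization method that aims to work on functions has to respect the changes of weights that leave the function fixed. Path-SGD and its data-dependent variants respect node-wise rescaling. It is therefore useful to know whether a network has any further invariance.

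Neyshabur et al. (2016) gave a conditional answer. They write the output as a sum over paths, where each term is a product of weights times a *path feature*. Their Theorems 3 and 4 show that if the path features are linearly independent, then the number of degrees of freedom generically equals the number of edges minus the number of internal nodes. Rescaling then accounts for every infinitesimal invariance. They conjecture that such weights exist and become more plentiful in larger networks. The hypothesis is demanding: $L$ layers of width $n$ have about $Ln^2$ parameters, but more than $n^L$ paths.

In this paper we replace the hypothesis by conditions on the graph. We reduce independence to a statement about common zeros of nodes (Section 3), construct weights that satisfy it (Section 4), and show that it holds for random weights (Section 5). The last result, Theorem 2, is our main theorem. In the table, $\Delta$ is the smallest fan-in of an internal node and $d$ is the input dimension.

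| Architecture | Path features are independent |
|---|---|
| Any graph with $\Delta\ge 2L$ | on a nonempty open set |
| Fully connected layers of width $\ge3$, with any skip edges | on a nonempty open set |
| Any graph with $\Delta\ge CL^8\log\lvert V\rvert$ | with probability $\ge 1-e^{-c\Delta/L^7}$ |
| $L\ge2$ layers of width $n$, with $d\le c\log n$ | with probability tending to $0$ |

### Related Works

The degrees of freedom have since been studied under the name *functional dimension* (Grigsby et al., 2025). Phuong & Lampert (2020) found weights without hidden symmetries in narrowing networks. Grigsby et al. (2023), building on Rolnick & Kording (2020), treated networks at least as wide as their input. They also observed experimentally that full dimension becomes more likely as width and input dimension grow together.

The strongest earlier result we know is due to Grillo & Montúfar (2026). For fully connected layered networks with input and hidden widths at least two, they prove identifiability and full dimension on an open set. Gegenfurtner et al. (2026) bound the volume of the identifiable set for two hidden layers, the first no wider than the input.

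Full dimension says that the path features satisfy no relation whose coefficients lie in one particular subspace, of dimension less than the number of edges. We exclude all relations. We also allow skip connections and sparse graphs, and we treat typical weights at every depth. Global identifiability, which Grillo & Montúfar do obtain, is not addressed here.

The path parametrization was developed further by Stock & Gribonval (2023) and Bona-Pellissier et al. (2022). Verbockhaven (2026) studies the rank of its Jacobian on general graphs. Ideas borrowed for our proofs are credited where they are used.

## 2 Feedforward Nets and Their Paths

Let $G(V,E)$ be a directed acyclic graph with $d$ input nodes, internal nodes $V_{\rm int}$, output nodes, and a bias node of value $1$ that feeds all internal and output nodes. Every internal node has an outgoing edge. Internal and output nodes compute $z_v=\sum_u w_{u\to v}h_u$. Internal nodes emit $h_v=[z_v]_+$ and have gate $g_v=\mathbf 1[z_v>0]$.

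We write $n_v$ for the number of parents of $v$ other than the bias node, and $\Delta=\min_{v\in V_{\rm int}}n_v$. The *depth* $L\ge1$ is the largest number of internal nodes on a path. An input is *regular* if no internal $z_v$ vanishes at it.

Let $\Pi(o)$ be the set of paths from an input or the bias node to the output $o$. Then
$$f_w(x)[o]=\sum_{p\in\Pi(o)}\pi_p(w)\phi_p(x),\qquad \pi_p(w)=\prod_{e\in p}w_e,\qquad \phi_p(x)=x[{\rm head}(p)]\prod_{v\in p\cap V_{\rm int}}g_v(x).$$

**Definition.** The weights $w$ are *path-independent* if, for each output $o$, the functions $\phi_p$, $p\in\Pi(o)$, are linearly independent on the regular inputs.

For one output, this gives the hypothesis $\dim{\rm Span}\{\phi(x)\}=|\Pi|$ of Neyshabur et al. Several outputs must be treated separately, since paths that differ only in their last edge have the same feature.

### Degrees of Freedom and Rescaling

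Let $J_o=(\partial\pi_p/\partial w_e)_{p\in\Pi(o),e\in E}$ and $\phi_o=(\phi_p)_{p\in\Pi(o)}$. With the gates held fixed, the gradient of $f_w(x)[o]$ is $J_o^\top\phi_o(x)$. The dimension of the span of these gradients, over all $x$ and $o$, is the number of degrees of freedom $d_G(w)$. For a distribution $\mathcal D$ with finite second moments, $d_{G,\mathcal D}(w)$ is the rank of the Fisher matrix $\sum_oJ_o^\top\mathbb E_{\mathcal D}[\phi_o\phi_o^\top]J_o$.

We use the conditional theorem in the following form. Its proof, like all others, is in Appendix B.

**Proposition 1** (after Neyshabur et al., 2016). *Let $w$ be path-independent with no zero entry, and let $\mathcal D$ have full support. Then every path covariance matrix $\mathbb E_{\mathcal D}[\phi_o\phi_o^\top]$ is positive definite, and*
$$d_G(w)=d_{G,\mathcal D}(w)=|E|-|V_{\rm int}|.\tag{1}$$
*The null space of the Fisher matrix consists exactly of the infinitesimal node-wise rescalings.*

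## 3 Understanding Path Independence

A pattern $\tau\in\{0,1\}^{V_{\rm int}}$ is *realized* if it is the gate vector of a regular input. A set $S\subseteq V_{\rm int}$ is *free* if some pattern on $V_{\rm int}\setminus S$ has all its $2^{|S|}$ extensions realized.

If the nodes of a path form a free set, we can isolate that path by taking a difference in each of its gates. Such iterated jumps are familiar for hyperplane arrangements (Varchenko & Gelfand, 1987).

**Lemma 1.** *The set of path-independent weights is open. It contains every $w$ for which all sets of at most $L$ internal nodes are free.*

For generic weights, a set is free as soon as its nodes vanish together. This is a form of the supertransversality of Masden (2022), which we prove for general graphs.

**Lemma 2.** *For almost every $w$, every set of internal nodes whose activations $z_v$ have a common zero is free.*

## 4 Constructing Independent Paths

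Call $G$ *layered with skips* if $V_{\rm int}$ splits into layers $V_1,\dots,V_L$ such that all edges from the inputs to $V_1$ and from $V_{l-1}$ to $V_l$ are present, and every edge between internal nodes goes to a later layer.

**Theorem 1.** *Suppose that either*

*(a) $\Delta\ge2L$, or*

*(b) $G$ is layered with skips, and each of $V_1,\dots,V_L$ has at least three nodes.*

*Then the path-independent weights form a nonempty open set, and (1) holds almost everywhere on it.*

In (a), we arrange that any $L$ facets of the region where all nodes are active meet. This is the neighborliness of cyclic polytopes (Gale, 1963). In (b), we use the folding construction of Montúfar et al. (2014), in the sharpened form of Serra et al. (2018).

Width three cannot be lowered to two. Take one input, fully connected hidden layers of widths $2$ and $n\ge3$, and one output. A second-layer activation has at most three affine pieces. If it has three, then either one slope is zero or the middle slope is the sum of the other two. The slopes therefore cannot alternate in sign, and the gate changes at most twice along the line. So at most $2n+3$ patterns occur. The $3n+1$ features of paths from the bias node depend only on the pattern, so they are dependent for every $w$.

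## 5 Random Networks

We now draw independent weights at the scale of He et al. (2015):
$$w_{u\to v}\sim\mathcal N(0,2/n_v),\qquad w_{{\rm bias}\to v}\sim\mathcal N(0,\beta_v^2),\qquad 0<\beta_v^2\le1/L.\tag{2}$$

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds for every graph $G$ with $\Delta\ge CL^8\log|V|$. With probability at least $1-\exp(-c\Delta/L^7)$, the weights (2) are path-independent. In particular, (1) holds, and node-wise rescaling is the only infinitesimal invariance.*

There is no condition on fan-out, on ratios of widths, or on the placement of skip edges.

The proof uses the fact that a random network is nearly linear close to a typical input. Daniely & Schacham (2020) and Bartlett et al. (2021) used local gradient estimates of this kind to change the sign of one output. We need to drive any $L$ prescribed nodes to zero at once, with a failure probability that survives a union bound over all choices. We control the nonlinear error on a finite family of balls of dimension at most $L$, and apply Brouwer's theorem on a ball aligned with the gradients.

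Neither the logarithm nor a power of the depth can be dropped from the hypothesis.

**Theorem 3.** *Let $G$ be fully connected without skip edges, with $d$ inputs and $L\ge2$ hidden layers of width $n$. Draw $w$ from (2) with all $\beta_v$ equal.*

*(a) There is an absolute $c>0$ such that if $d\le c\log n$, then with probability tending to one as $n\to\infty$, $w$ is not path-independent and $d_G(w)<|E|-|V_{\rm int}|$.*

*(b) The probability that $w$ is path-independent is at most $(2nL+1)^d/n^L$. This tends to zero when $d=n$ and $L=3n$.*

At any fixed depth $L\ge2$, the threshold is thus $d\asymp\log n$. Above it, path independence has probability tending to one, as conjectured. Below it, the probability tends to zero, although Theorem 1 still provides an open set.

## 6 Conclusion and Future Work

We showed that sufficient fan-in alone makes the path features of a ReLU network independent, both for constructed and for random weights. On these graphs, the invariance theorem of Neyshabur et al. no longer rests on an unproved hypothesis. The correct power of $L$ in Theorem 2 remains open, and we do not expect $8$ to be optimal. We also do not know whether constant fan-in suffices in Theorem 1(a). Our proofs use biases, and we have not treated networks without them.

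## A Standard Tools

**Bernstein's inequality.** Let $X_1,\dots,X_n$ be an adapted sequence, and let $\mathbb E_i$ denote expectation given the past of $X_i$. If $\mathbb E_i|X_i|^p\le\frac{p!}2\sigma^2b^{p-2}$ for all integers $p\ge2$, then
$$\Pr\Big(\Big|\frac1n\sum_i(X_i-\mathbb E_iX_i)\Big|>\epsilon\Big)\le2\exp\Big(-\frac{n\epsilon^2}{2\sigma^2+2b\epsilon}\Big).$$
This follows by applying the moment generating function bound of Boucheron et al. (2013, Theorem 2.10) conditionally.

The next three facts, and the symmetrization and contraction inequalities, are in Vershynin (2018).

**Nets.** A subset of the unit ball of a $q$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^q$. The norm of a symmetric matrix $M$ is at most twice the maximum of $|\theta^\top M\theta|$ over a $1/4$-net of the sphere.

**Gaussian matrices.** For $m\le k$, the singular values of a standard Gaussian $m\times k$ matrix are within $\sqrt m+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$.

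**Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Brouwer.** A continuous map $F$ from the closed unit ball of $\mathbb R^m$ to $\mathbb R^m$ has a zero if $\langle s,F(s)\rangle>0$ on the unit sphere.

## B Proofs

### Proof of Proposition 1

A linear combination of path features is continuous on the open set of regular inputs. If it vanishes $\mathcal D$-almost everywhere, it vanishes on that set, and so it is trivial. Hence the path covariances are positive definite. Both ranks in (1) therefore equal the codimension of $K=\bigcap_o\ker J_o$.

Write a direction as $(s_ew_e)_{e\in E}$. It lies in $K$ exactly when $s$ sums to zero along every path in every $\Pi(o)$. In that case, the sum of $s$ along a path from an input or the bias node to $v$ is a number $\lambda_v$ independent of the path, since any two such paths have a common continuation to an output. Thus $s_{u\to v}=\lambda_v-\lambda_u$, with $\lambda=0$ outside $V_{\rm int}$. Conversely, each such $\lambda$ gives an element of $K$, and $\lambda$ can be read off the bias edges. These are the infinitesimal rescalings, and $\dim K=|V_{\rm int}|$. ∎

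### Proof of Lemma 1

A path to $o$ is determined by its head and its set $S$ of internal nodes. A linear combination of features can therefore be written as $\sum_{|S|\le L}\ell_S(x)\prod_{v\in S}g_v(x)$ with affine functions $\ell_S$. It is trivial exactly when all $\ell_S$ are zero. Each realized pattern occupies a nonempty open set, so the combination vanishes on the regular inputs if and only if
$$\sum_S\ell_S\prod_{v\in S}\tau_v\equiv0\qquad\text{for every realized }\tau.\tag{3}$$
Realized patterns stay realized under small changes of $w$. This proves openness.

Now suppose (3) holds nontrivially, and choose $S$ maximal under inclusion with $\ell_S\ne0$. Sum (3) over the $2^{|S|}$ patterns showing that $S$ is free, with signs $\prod_{v\in S}(2\tau_v-1)$. Every term indexed by a set not containing $S$ cancels. By maximality, what remains is $\ell_S\equiv0$, a contradiction. ∎

### Proof of Lemma 2

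Fix $T\subseteq V_{\rm int}$ and a pattern $\sigma$ on its complement. Consider the linear network with $h_v=0$ for $v\in T$ and $h_v=\sigma_vz_v$ at the other internal nodes. Its activations on $T$ define an affine map $A_{T,\sigma}:\mathbb R^d\to\mathbb R^T$. The biases of the nodes in $T$ enter this map only as a translation. By Fubini's theorem, for almost every $w$ and all $(T,\sigma)$,
$$A_{T,\sigma}\text{ is onto or has no zero.}\tag{4}$$

Fix such a $w$, and let $x$ be a common zero of the nodes in $S$. Let $T\supseteq S$ consist of all internal nodes vanishing at $x$, and let $\sigma$ record the other gates. Then $A_{T,\sigma}(x)=0$, so this map is onto. For $x'$ near $x$, the gates outside $T$ are unchanged. Hence
$$z_T(x')=A_{T,\sigma}(x')+M[z_T(x')]_+,$$
where $M$ is strictly lower triangular in topological order. Given a small $\zeta\in\mathbb R^T$, choose $x'$ near $x$ with $A_{T,\sigma}(x')=\zeta-M[\zeta]_+$. Triangularity gives $z_T(x')=\zeta$. So $T$ is free, and therefore $S$ is free. ∎

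### Proof of Theorem 1

By Lemma 1 and Proposition 1, it is enough to find one path-independent $w$.

**(a)** Give each input and internal node $v$ a distinct real number $t_v$. Let $\mathcal P$ be the affine space of monic polynomials of degree $2L$. For each internal $v$, select $2L$ parents other than the bias node. By interpolation, $q(t_v)$ is a fixed affine function of the values $q(t_u)$ at these parents, for all $q\in\mathcal P$. Use its coefficients as the weights and bias of $v$, and give the other incoming edges weight zero. To $q\in\mathcal P$ associate the input $x_i=q(t_i)$.

For $S\subseteq V_{\rm int}$ with $|S|\le L$, put
$$q_S(t)=(1+t^2)^{L-|S|}\prod_{v\in S}(t-t_v)^2.$$
Since $q_S\ge0$, induction in topological order gives $z_v=h_v=q_S(t_v)$ at the associated input. So the nodes of $S$ vanish, and all other internal nodes are strictly active.

For $q$ near $q_S$, those other nodes remain active. Using $h_u=z_u+[-z_u]_+$ for $u\in S$, we get
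$$z_S=(q(t_v))_{v\in S}+M[-z_S]_+$$
with $M$ strictly lower triangular. The affine map $q\mapsto(q(t_v))_{v\in S}$ is onto. As in Lemma 2, $z_S$ takes every sufficiently small value. Thus $S$ is free, and Lemma 1 applies.

**(b)** Consider a layer of width $n\ge3$, and let $\mu=n+\frac12$. Cut $(0,1)$ at $\theta_1<\dots<\theta_n$ into open intervals $I_0,\dots,I_n$, where $I_0$ has length $1/(2\mu)$ and the others have length $1/\mu$. Let $\psi$ be continuous with $\psi(0)=0$, slope $2\mu$ on $I_0$, and slope $(-1)^i\mu$ on $I_i$ for $i\ge1$. It maps each $I_i$ onto $(0,1)$.

We have $\psi(t)=2\mu t+\sum_j\alpha_j[t-\theta_j]_+$ with $\alpha_3=-2\mu$, and
$$2\mu t-2\mu[t-\theta_3]_+=2\mu\theta_3-2\mu[\theta_3-t]_+.$$
So $\psi$ is an affine function of the $n$ units $[\theta_3-t]_+$ and $[t-\theta_j]_+$, $j\ne3$.

Let layer $l$ compute these units at $t=t_{l-1}$, where $t_0=x_1$ and $t_l=\psi_l(t_{l-1})$. Give the skip edges weight zero. Every sequence of intervals, one per layer, is then followed by some regular input.

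Let $M_l$ be the square matrix whose $i$th row is $1$ followed by the gates of layer $l$ on $I_i$. Consecutive rows differ by plus or minus successive coordinate vectors, so $M_l$ is invertible. The rows of $M_1\otimes\dots\otimes M_L$ correspond to realized patterns. Its columns are the products $\prod_{v\in S}\tau_v$ over the sets $S$ with at most one node per layer. Every path gives such a set, and the tensor product is invertible. Hence (3) forces all $\ell_S=0$. ∎

### Proof of Theorem 2

By Lemmas 1 and 2, it suffices to show that, with the stated probability, every nonempty set of at most $L$ internal nodes has a common zero. Put
$$N=|V|,\quad r=10^{-7}L^{-2},\quad \kappa=600Lr^3,\quad \delta=\frac1{40\sqrt L},\quad k=\lfloor c_0\Delta/L^3\rfloor.$$
Note that $\kappa\le r^{5/2}$. We first choose the absolute constant $c_0$ small. We then choose $C$ large, so that $r^2k\ge C'L\log N$ for as large an absolute constant $C'$ as we need.

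**Step 1: a random probe.** For each input node $i$, draw an independent standard Gaussian vector $(a_i,\gamma_i)\in\mathbb R\times\mathbb R^k$. For $y\in\mathbb R^k$, set $z_i(y)=a_i+\langle\gamma_i,y\rangle$, and feed the network the input $x_i=h_i(y)=[z_i(y)]_+$. All activations become continuous functions of $y$, and it is enough to find common zeros in $y$. Below, sums over parents exclude the bias node.

For input and internal nodes, let $a_v=z_v(0)$ and $g_v=\mathbf 1[a_v>0]$. For internal nodes, let $\gamma_v=\sum_uw_{u\to v}g_u\gamma_u$. Define the linearization errors
$$e_v(y)=z_v(y)-a_v-\langle\gamma_v,y\rangle,\qquad \eta_v(y)=h_v(y)-g_v\big(a_v+\langle\gamma_v,y\rangle\big).$$
Then $e_v=\sum_uw_{u\to v}\eta_u$ for internal $v$.

Reveal the random variables node by node in topological order, inputs first. Let $\mathbb E_v$ denote expectation given the nodes before $v$. Given those nodes, $(a_v,\gamma_v,e_v(y))$ is centered Gaussian. For internal $v$, its three components have covariances
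$$Q_v=\beta_v^2+\frac2{n_v}\sum_ug_ua_u^2,\qquad \Gamma_v=\frac2{n_v}\sum_ug_u\gamma_u\gamma_u^\top,\qquad T_v(y)=\frac2{n_v}\sum_u\eta_u(y)^2.$$
For inputs, they are $1$, $I$ and $0$. Symmetry under negation gives
$$\mathbb E_u[2g_ua_u^2]=Q_u,\qquad\mathbb E_u[2g_u\gamma_u\gamma_u^\top]=\Gamma_u.\tag{5}$$

**Step 2: the linear part.** Call $u$ *good* if $\frac12\le Q_u\le3$ and $\|\Gamma_u-I\|\le\delta$. This is determined before $u$ is revealed.

For each internal $v$, apply Bernstein's inequality over its parents to the following variables:

- $2g_ua_u^2\,\mathbf 1[u\text{ good}]$, with $\epsilon=1/(2L)$;
- $2g_u\langle\gamma_u,\theta\rangle^2\,\mathbf 1[u\text{ good}]$, with $\epsilon=\delta/(2L)$, for each $\theta$ in a $1/4$-net of the sphere.

In both cases $\sigma$ and $b$ are absolute constants. For an absolute $c_1>0$ and small $c_0$, the total failure probability is at most
$$4N9^ke^{-c_1\Delta/L^3}\le4Ne^{-k}.$$

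Outside this failure event, (5) shows that a node $v$ whose parents are good satisfies
$$\Big|Q_v-\beta_v^2-\frac1{n_v}\sum_uQ_u\Big|\le\frac1{2L},\qquad\Big\|\Gamma_v-\frac1{n_v}\sum_u\Gamma_u\Big\|\le\frac\delta L.$$
Let $j(v)\le L$ be the largest number of internal nodes on a path ending at $v$. Induction gives
$$1-\frac{j(v)}{2L}\le Q_v\le1+\frac{3j(v)}{2L},\qquad\|\Gamma_v-I\|\le\frac{j(v)\delta}L.$$
So the event $\mathcal G$ that all input and internal nodes are good has probability at least $1-4Ne^{-k}$.

**Step 3: the error at a fixed point.** We claim that for each fixed $y$ with $\|y\|\le2r$,
$$\Pr\big(\mathcal G\text{ and }T_v(y)>\kappa\text{ for some internal }v\big)\le2Ne^{-10kL}.\tag{6}$$

Condition on the nodes before $u$, and suppose that $u$ is good and $T_u(y)\le\kappa$. Write $(a,\ell,e)=(a_u,\langle\gamma_u,y\rangle,e_u(y))$. We can represent these as linear forms in a standard Gaussian $\omega\in\mathbb R^3$, with $|\ell|\le3r\|\omega\|$ and $|e|\le\sqrt\kappa\|\omega\|\le r\|\omega\|$.

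The event $W=\{|a|\le3r\|\omega\|\}$ is independent of $\|\omega\|$. A coordinate of a uniform point on the two-sphere is uniform on $[-1,1]$, so $\Pr(W)\le3r/\sqrt{Q_u}\le5r$.

Split $\eta_u=A+B$, where
$$A=[a+\ell+e]_+-[a+\ell]_+,\qquad B=[a+\ell]_+-\mathbf 1[a>0](a+\ell).$$
The term $B$ vanishes unless $a$ and $a+\ell$ have opposite signs, so $|B|\le|\ell|\mathbf 1_W$. Let primes denote values at $-\omega$. We have $A-A'=e$ and $AA'\le0$, so $A^2+A'^2\le e^2$. It follows that
$$\eta_u^2+\eta_u'^2\le e^2+(e^2+4\ell^2)\mathbf 1_W\le e^2+37r^2\|\omega\|^2\mathbf 1_W.$$
Taking expectations gives
$$\mathbb E_u[2\eta_u^2]\le T_u(y)+555r^3.\tag{7}$$

We also have $|\eta_u|\le(\sqrt\kappa+3r\mathbf 1_W)\|\omega\|$ and $\mathbb E\|\omega\|^{2p}\le3^pp!$. For $p\ge2$ we have $\kappa^p\le r^{2p+1}$. Hence $\mathbb E_u(2\eta_u^2)^p\le p!\,C_1^pr^{2p+1}$ for an absolute $C_1$.

For each internal $v$, apply Bernstein's inequality over its parents to $2\eta_u^2\,\mathbf 1[u\text{ good},\,T_u(y)\le\kappa]$. Here $\sigma^2=O(r^5)$ and $b=O(r^2)$, and we take $\epsilon=r^3$. For an absolute $c_2>0$ and small $c_0$, the total failure probability is at most $2Ne^{-c_2\Delta r}\le2Ne^{-10kL}$. On $\mathcal G$ and outside this failure event, (7) and induction give $T_v(y)\le556\,j(v)r^3\le\kappa$. This proves (6).

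**Step 4: simultaneous bounds.** Put $\Lambda=(kN)^{L+1}$. For $1\le m\le L$, fix two nets:

- a $1/10$-net $\mathcal U_m$, in operator norm, of the $k\times m$ matrices of norm at most $2$;
- a $1/(50\Lambda)$-net $\mathcal S_m$ of the unit sphere of $\mathbb R^m$.

The number of triples $(S,U,s)$ with $|S|=m\le L$, $U\in\mathcal U_m$ and $s\in\mathcal S_m$ is at most
$$N^L\,41^{kL}(1+100\Lambda)^L\le e^{6kL}.$$
We need four properties. For each, we bound the probability that $\mathcal G$ holds and the property fails.

*(i) For every triple, $|\langle s,e_S(rUs)\rangle|\le0.1r\sqrt k$.* Fix a triple and put $y=rUs$. The sum $\sum_{v\in S}s_ve_v(y)\mathbf 1[T_v(y)\le\kappa]$ has conditionally centered Gaussian increments, with variances at most $s_v^2\kappa$. It exceeds $0.1r\sqrt k$ in absolute value with probability at most $2e^{-r^2k/(200\kappa)}\le2e^{-10kL}$. Together with (6), this bounds the failure probability of (i) by $(2N+2)e^{-4kL}$.

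*(ii) For every $S$, $\|a_S\|\le0.1r\sqrt k$.* The variables $\nu_v=a_v/\sqrt{Q_v}$ are independent standard Gaussians, and $\|a_S\|\le2\|\nu_S\|$ on $\mathcal G$. Since $\mathbb Ee^{\|\nu_S\|^2/4}=2^{m/2}$, the failure probability is at most $(2N)^Le^{-r^2k/1600}$.

*(iii) For every $S$, some $U\in\mathcal U_m$ satisfies $\langle s,H_SUs\rangle\ge0.6\sqrt k$ for all unit vectors $s$, where $H_S$ has rows $\gamma_v^\top$, $v\in S$.* Put $\zeta_v=\Gamma_v^{-1/2}\gamma_v$ if $v$ is good, and let $\zeta_v$ be a fresh standard Gaussian vector otherwise. The $\zeta_v$ are independent standard Gaussian vectors. Let $Z_S$ have rows $\zeta_v^\top$, $v\in S$.

Except with probability $2N^Le^{-k/800}$, every $Z_S$ has its singular values in $[0.9\sqrt k,1.1\sqrt k]$. On $\mathcal G$, we then have $\|H_S-Z_S\|\le\delta\|Z_S\|_F\le0.03\sqrt k$. Choose $U\in\mathcal U_m$ within $0.1$ of $Z_S^\top/\sqrt k$. Then $\|U\|\le1.2$, and
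$$\langle s,H_SUs\rangle\ge(0.81-0.11-0.036)\sqrt k\ge0.6\sqrt k.$$

*(iv) Every internal $z_v$ is $\Lambda$-Lipschitz in $y$.* Except with probability $6kN^2e^{-k/2}$, all the standard Gaussians underlying the weights and the probe are at most $\sqrt k$ in absolute value. Then each input is $k$-Lipschitz, and $\sum_u|w_{u\to v}|\le\sqrt{2n_vk}\le kN$. This gives (iv).

Since $r^2k\ge C'L\log N$, these probabilities and that of the complement of $\mathcal G$ sum to at most $e^{-r^2k/3200}\le e^{-c\Delta/L^7}$.

**Step 5: a common zero.** Assume (i)–(iv). Given $S$, take $U$ from (iii), and define
$$F(s)=z_S(rUs)=a_S+rH_SUs+e_S(rUs),\qquad\|s\|\le1.$$
By (i)–(iii), $\langle s,F(s)\rangle\ge0.4r\sqrt k$ on $\mathcal S_m$. By (ii) and (iv), the function $s\mapsto\langle s,F(s)\rangle$ has Lipschitz constant at most
$$\|a_S\|+4r\sqrt m\,\Lambda\le5r\sqrt k\,\Lambda.$$
It is therefore at least $0.3r\sqrt k$ on the whole sphere. Brouwer's theorem gives a zero of $F$, which is a common zero of the nodes in $S$. ∎

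### Proof of Theorem 3

**(a)** Write the first-layer activations as $\langle\omega_j,\tilde x\rangle$, where $\tilde x=(\sqrt{2/d}\,x,\beta)$ and the $\omega_j\in\mathbb R^{d+1}$ are standard Gaussian. Put $\psi(y)=n^{-1/2}([\langle\omega_j,y\rangle]_+)_{j\le n}$ and $\mathbf u=n^{-1/2}(1,\dots,1)$.

With probability tending to one, $\psi$ is $2$-Lipschitz and $\langle\mathbf u,\psi(y)\rangle\ge1/4$ for all unit $y$. The first property follows from the singular value bound. For the second, $\langle\mathbf u,\psi(y)\rangle$ has mean $1/\sqrt{2\pi}$, and symmetrization and contraction bound its expected uniform deviation by $O(\sqrt{d/n})$. Condition on a first layer with both properties.

A second-layer node has activation $\sqrt2\langle\xi,\psi(\tilde x)\rangle+b$, with $\xi$ standard Gaussian. Split $\xi=\xi_0\mathbf u+\xi^\perp$ orthogonally. By Sudakov–Fernique, the nonnegative variable $\sup_{\|y\|\le1}\langle\xi^\perp,\psi(y)\rangle$ has mean at most $2\sqrt{d+1}$. So it is at most $4\sqrt{d+1}$ with probability at least $1/2$. If also $\xi_0\le-17\sqrt{d+1}$ and $b<0$, then by homogeneity the node is inactive on every input.

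These three events are independent, and together have probability at least $e^{-C_2d}$ for an absolute $C_2$. The second-layer nodes are conditionally independent. If $d\le\log n/(2C_2)$, one of them is always inactive with probability at least $1-e^{-\sqrt n}$.

The features of all paths through that node vanish. Changing its bias alone is a null direction of every gradient, and is not a rescaling. Hence $d_G(w)<|E|-|V_{\rm int}|$.

**(b)** We count patterns through their lowest-dimensional faces, following Hanin & Rolnick (2019), and use a sign symmetry as in Hanin & Nica (2020).

For $(T,\sigma)$ as in Lemma 2, let $\mathcal E_{T,\sigma}$ be the following event: $A_{T,\sigma}$ has a zero, and throughout its zero set the other internal activations of the linear network have the strict signs prescribed by $\sigma$.

Negating all incoming and outgoing weights of an internal node $u\notin T$ preserves the law of $w$. In the linear network, it negates $z_u$ and changes no other activation. Among the $2^{nL-|T|}$ weight vectors obtained by such negations, at most one lies in $\mathcal E_{T,\sigma}$. Therefore $\sum_\sigma\Pr(\mathcal E_{T,\sigma})\le1$ for every $T$.

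The closure of the region of a realized pattern is a convex polyhedron. Take a minimal nonempty face. Let $T$ be the set of internal nodes vanishing on it, and let $\sigma$ be the pattern outside $T$. This face is an affine subspace, equal to the zero set of $A_{T,\sigma}$, and the other activations are nonzero constants on it. Thus $\mathcal E_{T,\sigma}$ holds, and (4) gives $|T|\le d$ almost surely.

Each pair $(T,\sigma)$ accounts for at most $2^{|T|}$ patterns. The expected number of realized patterns is therefore at most
$$\sum_{j\le d}\binom{nL}j2^j\le(2nL+1)^d.$$
At least $n^L$ paths lead from the bias node to a given output, and their features depend only on the pattern. Path independence thus requires at least $n^L$ realized patterns, and Markov's inequality gives the bound. ∎
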